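# Matching bounds on the number of data entries needed to estimate the sparsity of a large covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** The sparsity of a covariance matrix, that is, its proportion of zero off-diagonal elements, can be estimated from a small part of the $n\times p$ data matrix. This paper determines how small that part can be. The data are multivariate normal, and the correlations follow the prior model of Jiang (2015): an atom at zero, a density bounded by a fixed constant $D\ge 8$, and weak dependence between disjoint pairs. Let the required mean absolute error $\varepsilon$ be small and at least a constant multiple of $(\log n/n)^{1/2}\vee p^{-1/2}$. The minimax expected number of entries read has order $\varepsilon^{-3}\log(1/\varepsilon)$ for nonadaptive designs, $\varepsilon^{-3}$ for adaptive procedures that read each column from the top, and $\varepsilon^{-3}/\log(n\varepsilon^2\wedge\varepsilon^{-1})$ for unrestricted procedures. Simple random sampling of pairs needs at least order $\varepsilon^{-4}$. The lower bounds come from a one-factor model. The optimal unrestricted procedure tests many variables on the rows where one variable is extreme.

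**Keywords** Adaptive sampling · Large correlation matrix · Minimax lower bound · Multilevel Monte Carlo · Query complexity · Sparsity

## 1 Introduction

Thresholding and penalized estimators of a large covariance matrix rest on the belief that many of its elements vanish. An estimate of the proportion $\omega$ of such elements is a natural preliminary check. A check of this kind is most useful when it costs far less than computing the sample covariance matrix.

Let $X=(X_{ti})$ be an $n\times p$ matrix whose rows, given $\Sigma$, are independent $N_p(0,\Sigma)$ vectors. Jiang and Loh (2012) estimated $\omega$ by a method of moments. Jiang (2015) showed that thresholding the sample correlations gives mean absolute error $O\{(\log n/n)^{1/2}\vee p^{-1/2}\}$, where $\vee$ and $\wedge$ denote maximum and minimum. To save computation, Section 4 of that paper uses only a simple random sample of $m$ pairs of variables. The resulting generalized empirical estimator has error $O\{(\log n/n)^{1/2}\vee(m\wedge p)^{-1/2}\}$. This bound gives accuracy $\varepsilon$ from about $\varepsilon^{-2}$ pairs and $\varepsilon^{-2}\log(1/\varepsilon)$ rows, hence from about $\varepsilon^{-4}\log(1/\varepsilon)$ entries of $X$.

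We ask how far this saving can be taken. Under the same prior model, and for small $\varepsilon$ at least a constant multiple of $(\log n/n)^{1/2}\vee p^{-1/2}$, we show that the least expected number of entries has order

$$
\frac{\varepsilon^{-3}}{\log(n\varepsilon^2\wedge\varepsilon^{-1})}.
$$

The lower bound covers every randomized adaptive procedure. The upper bound is attained with the same order of arithmetic operations. In particular, when $p\ge n/\log n$, accuracy of order $(\log n/n)^{1/2}$ costs exactly order $(n/\log n)^{3/2}/\log\log n$, whereas the generalized empirical estimator needs order $n^2/\log n$. We also find the optimal order for two restricted classes of procedures. It is $\varepsilon^{-3}\log(1/\varepsilon)$ for nonadaptive designs and $\varepsilon^{-3}$ for procedures that read each column from the top.

The closest earlier results concern independent coins. Lee and Valiant (2021) considered a population in which a fraction $\pi$ of the coins has bias at least $1/2+\Delta$ and the rest have bias at most $1/2-\Delta$. They showed that estimating $\pi$ to accuracy $\varepsilon$ takes order $\pi/(\varepsilon\Delta)^2$ adaptive flips, and that nonadaptive designs lose a factor $\log(1/\pi)$ when $\pi\ge\varepsilon^2$. With $\pi$ and $\Delta$ of order $\varepsilon$, these are the orders we obtain for the two restricted classes. Our lower bounds for those classes are Gaussian analogues of theirs, and we also borrow their idea of abandoning uninteresting items early. The present problem has no gap between zero and nonzero correlations, and its sample correlations are dependent. Moreover, its optimal cost lies *below* the bound for coins, because a procedure can choose on which rows to examine a pair.

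Other related work includes Wang et al. (2022), on quantiles and trimmed means of a population of bandit arms, and Giles and Haji-Ali (2019), on the probability that a conditional mean exceeds a threshold at which it has no atom. Castro et al. (2014) studied detection of a correlated group of variables under a budget of entries, in a model where the entries of a row are chosen before any of them is seen.

Our estimators use three further known ideas. The first is the telescoping sum of multilevel Monte Carlo (Giles 2008). The second is that extreme values of one normal variable are the most informative about its correlation with another. This underlies selective genotyping (Lander and Botstein 1989) and communication-efficient estimation of a correlation (Hadar and Shayevitz 2019; Hadar et al. 2019). The third is to count the edges of a graph from their endpoints of low degree (Goldreich and Ron 2008). Finding the extreme rows of a column is expensive, and the third idea lets us share that expense among many pairs without increasing the order of the variance. The matching lower bound shows that no other use of adaptivity improves the order.

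Section 2 gives the assumptions and the main theorem. Section 3 describes the example behind the lower bounds, and Section 4 constructs the estimators. The proofs are in the Appendix.

## 2 The cost of estimating the sparsity

### 2.1 Assumptions on the prior

Let $\Sigma=(\sigma_{ij})$ be a random positive definite matrix with correlations $\rho_{ij}$. Fix constants $D\ge8$ and $\kappa\ge0$.

**Assumption 1** There are a number $\omega\in(0,1)$ and a probability density $g\le D$ on $(-1,1)$ such that each $\rho_{ij}$, $i\ne j$, is zero with probability $\omega$ and otherwise has density $g$.

**Assumption 2** If $i,j,i',j'$ are distinct, then for all Borel sets $\mathcal B,\mathcal B'$,

$$
|P(\rho_{ij}\in \mathcal B,\ \rho_{i'j'}\in \mathcal B')-P(\rho_{ij}\in \mathcal B)P(\rho_{i'j'}\in \mathcal B')|\le\kappa/p .
$$

These are Assumptions 1 and 3 of Jiang (2015), in the case of a single atom treated there, with the constants made explicit. Let $\mathcal P$ be the class of priors satisfying both. Probabilities and expectations are taken over $\Sigma$, $X$ and any randomization. The letters $c$ and $C$ denote positive constants that depend only on $D$ and $\kappa$ and may change from line to line. The symbol $\asymp$ means equality up to such constants, and $\mathcal I(\cdot)$ is the indicator function.

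### 2.2 Three ways of reading the data

A *procedure* reads entries of $X$ one at a time, stops, and returns an estimate $\hat\omega$. Each decision is a measurable function of the values already read and of a random seed independent of $(\Sigma,X)$. Let $N$ be the number of distinct entries read.

A procedure is *nonadaptive* if the set of entries read depends only on the seed. It is *top-down* if it reads $X_{ti}$ only after $X_{1i},\dots,X_{t-1,i}$. A top-down procedure may move between columns and stop in any way it likes.

Define

$$
N_{\rm all}(\varepsilon)=\inf\Big\{\sup_{\mathcal P}EN:\ \sup_{\mathcal P}E|\hat\omega-\omega|\le\varepsilon\Big\},
$$

where the infimum is over all procedures. Define $N_{\rm na}(\varepsilon)$ and $N_{\rm td}(\varepsilon)$ in the same way for nonadaptive and top-down procedures.

**Theorem 1** *There are constants $C_0,\varepsilon_0>0$, depending only on $D$ and $\kappa$, such that for all $n\ge3$, $p\ge2$ and*

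$$
C_0\{(\log n/n)^{1/2}\vee p^{-1/2}\}\le\varepsilon\le\varepsilon_0, \tag{1}
$$

*we have*

$$
N_{\rm na}(\varepsilon)\asymp\varepsilon^{-3}\log(1/\varepsilon),\qquad
N_{\rm td}(\varepsilon)\asymp\varepsilon^{-3},\qquad
N_{\rm all}(\varepsilon)\asymp\frac{\varepsilon^{-3}}{\log(n\varepsilon^2\wedge\varepsilon^{-1})}.
$$

Up to constants, (1) is the range of accuracies that Jiang (2015) guarantees from the complete data. We do not consider smaller $\varepsilon$. Only the last of the three costs depends on $n$: additional rows make the problem cheaper because they offer more extreme values to choose from.

**Corollary 1** *(a) If $n$ is large, $p\ge n/\log n$ and $\varepsilon=C_0(\log n/n)^{1/2}$, then*

$$
N_{\rm na}(\varepsilon)\asymp\frac{n^{3/2}}{(\log n)^{1/2}},\qquad
N_{\rm td}(\varepsilon)\asymp\Big(\frac n{\log n}\Big)^{3/2},\qquad
N_{\rm all}(\varepsilon)\asymp\frac{(n/\log n)^{3/2}}{\log\log n}.
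$$

*(b) If $B$ is large and $n\wedge p\ge B$, the minimax mean absolute error under the constraint $\sup_{\mathcal P}EN\le B$ has order $(\log B/B)^{1/3}$, $B^{-1/3}$ and $(B\log B)^{-1/3}$ in the three classes, respectively.*

For comparison with (b), the bound for simple random sampling gives $(\log B/B)^{1/4}$ after optimizing the numbers of pairs and rows.

## 3 Lower bounds from a one-factor model

Let $a_1,\dots,a_p$ be iid on $[0,1)$, put $\lambda_i=a_i/(1-a_i^2)^{1/2}$, and let

$$
X_{ti}=\lambda_iW_t+\xi_{ti}, \tag{2}
$$

where the $W_t$ and $\xi_{ti}$ are independent standard normal variables, independent of the $a_i$. Then $\rho_{ij}=a_ia_j$ for $i\ne j$.

Fix $0<\delta<1/8$. Call column $i$ *strong* if $a_i$ is drawn uniformly from $[1/2,1)$, *weak* if it is drawn uniformly from $[\delta,2\delta]$, and *null* if $a_i=0$. We use three priors, with the following probabilities for the three types.

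| Prior | Strong | Weak | Null | $\omega$ |
|---|---|---|---|---|
| $\Pi_0$ | $1/2$ | $0$ | $1/2$ | $3/4$ |
| $\Pi_1$ | $1/2$ | $\delta$ | $1/2-\delta$ | $3/4-\delta-\delta^2$ |
| $\Pi_2$ | $1/2+\delta$ | $0$ | $1/2-\delta$ | $3/4-\delta-\delta^2$ |

All three belong to $\mathcal P$. Assumption 2 holds because correlations of disjoint pairs are independent. For Assumption 1, note that the product of independent uniform variables on $[u,2u]$ and $[v,2v]$ has density at most $1/(uv)$. Under $\Pi_1$, strong–strong, strong–weak and weak–weak pairs therefore contribute at most $1$, $2$ and $1$ to $(1-\omega)g$. They do so on the disjoint intervals $[1/4,1)$, $[\delta/2,2\delta]$ and $[\delta^2,4\delta^2]$. Hence $g\le8$. Under $\Pi_0$ and $\Pi_2$ we have $g\le4$.

Write $P_k$ and $E_k$ for probability and expectation under $\Pi_k$.

**Theorem 2** *There are absolute constants $c,\varepsilon_1>0$ with the following property. Let $n\ge1$, $p\ge2$, $\varepsilon\le\varepsilon_1$ and $\delta=20\varepsilon$. Suppose that a procedure has mean absolute error at most $\varepsilon$ under both $\Pi_0$ and $\Pi_1$.*

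*(i) If it is nonadaptive, then $E_0N\ge c\,\varepsilon^{-3}\log(1/\varepsilon)$.*

*(ii) If it is top-down, then $E_0N\ge c\,\varepsilon^{-3}$.*

*(iii) In all cases, $E_0N\ge c\,\varepsilon^{-3}/\log\{(n\varepsilon^2\wedge\varepsilon^{-1})\vee\log(1/\varepsilon)\}$.*

The cost is incurred under $\Pi_0$, which does not depend on $\varepsilon$ and has all its nonzero correlations at least $1/4$. The reason is that a procedure must rule out weak columns. About $1/\delta$ columns must be examined, and a weak column is recognized only when $\sum W_t^2$ over the rows read reaches order $\delta^{-2}$. An unrestricted procedure can favour rows with large $|W_t|$. The main work in (iii) is to show that the very largest values of $|W_t|$ are too few to help, however many columns are read on those rows.

The same example shows that equal allocation cannot reach the exponent 3.

**Proposition 1** *There are absolute constants $c,\varepsilon_1>0$ with the following property. Suppose that a nonadaptive procedure always reads at most $p'$ columns and at most $n'$ entries in each. If $\sup_{\mathcal P}E|\hat\omega-\omega|\le\varepsilon\le\varepsilon_1$, then $p'\ge c\,\varepsilon^{-2}$ and $n'p'\ge c\,\varepsilon^{-4}$.*

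This applies with $p'=2m$ to any estimator computed from $m$ randomly sampled pairs on $n'$ rows. One such estimator is the generalized empirical estimator with a fixed working density. At accuracy of order $(\log n/n)^{1/2}$ it needs $m\ge cn/\log n$ pairs, and so its $m$ sample correlations take at least order $n^2/\log n$ operations.

## 4 Estimators attaining the lower bounds

Let $\delta>0$ be small and put $\ell=\log(1/\delta)$. For $0<h\le2$, let $r_{ij}[h]$ be the uncentred sample correlation of columns $i$ and $j$, computed from the first $n(h)=\lceil A\ell h^{-2}\rceil$ rows. The absolute constant $A\ge4$ is chosen, as in Lemma 3 below, so that

$$
P(|r_{ij}[h]-\rho_{ij}|>h/2\mid\Sigma)\le\delta^4. \tag{3}
$$

Throughout this section we assume

$$
n\ge n(\delta),\qquad p\ge\delta^{-2}. \tag{4}
$$

A bar over a matrix denotes the average of its off-diagonal elements.

### 4.1 A multilevel thresholding estimator

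Let $h_k=2^k\delta$, and let $K$ be the least integer with $h_K\ge1$. Put

$$
Y^k_{ij}=\mathcal I(|r_{ij}[h_k]|\le h_k),\qquad Z^k_{ij}=Y^{k+1}_{ij}-Y^k_{ij}.
$$

These matrices are symmetric, and $Y^K_{ij}=1$. Hence

$$
\bar Y^0=1-\sum_{k=0}^{K-1}\bar Z^k. \tag{5}
$$

The left side is a thresholding estimator of the kind studied by Jiang (2015). For small $k$, an element of $Z^k$ is expensive to evaluate but rarely nonzero. For large $k$, it is cheap. Each of our estimators has the form

$$
\hat\omega=1-\sum_{k=0}^{K-1}\hat Z^k .
$$

For the nonadaptive estimator $\hat\omega_{\rm na}$, let $\hat Z^k$ be the average of $Z^k_{ij}$ over

$$
m_k=\lceil\delta^{-1}2^{3k/2}\rceil
$$

ordered pairs of distinct indices, drawn independently and uniformly.

### 4.2 Screening the pairs

Call level $k$ *fine* if $2^k<\ell^4$. The two adaptive estimators differ from $\hat\omega_{\rm na}$ only at fine levels, where a cheap screen decides whether $Z^k_{ij}$ is worth evaluating.

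The screen uses a number $\tau\ge1$ and, for each column $i$, a list of $q=\lceil\delta^{-2}\ell^{1/4}\rceil$ rows. Put

$$
b_k=\lceil128(\tau h_k)^{-2}\rceil,\qquad U=\lceil2\log\ell\rceil .
$$

For an ordered pair $(i,j)$, the screen proceeds as follows.

1. If $|r_{ij}[\delta^{1/2}]|>\delta^{1/2}$, set $S^k_{ij}=0$ and stop.
2. For $u=k+1,\dots,k+U$ in turn, average ${\rm sign}(X_{ti}X_{tj})$ over the first $ub_k$ rows of the list for column $i$, updating a running sum. If the average is at most $\tau h_k/8$ in absolute value, set $S^k_{ij}=0$ and stop.
3. If the screen has not stopped, set $S^k_{ij}=1$ and evaluate $Z^k_{ij}$.

The list is long enough, since $(k+U)b_k\le C\delta^{-2}\log\ell\le q$ for small $\delta$.

The top-down estimator $\hat\omega_{\rm td}$ takes $\tau=1$ and the list $1,\dots,q$. At fine levels it averages $S^k_{ij}Z^k_{ij}$ in place of $Z^k_{ij}$.

### 4.3 Using extreme rows

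For the unrestricted estimator $\hat\omega_{\rm all}$, put

$$
\Lambda=n\delta^2\wedge\delta^{-1/8},\qquad \tau=(\log\Lambda)^{1/2}.
$$

The list for column $i$ consists of the $q$ rows with the largest $|X_{ti}|$ among the first $\lfloor\Lambda\delta^{-2}\rfloor$ rows, in decreasing order of $|X_{ti}|$. The screen is then cheaper by a factor $\tau^2$.

Preparing a list costs more than it saves on one pair, so each list must serve many pairs. We therefore sample stars. Let $s=\lceil\delta^{-1/4}\rceil$ and $M_k=\lceil m_k/s\rceil$. Draw centres $I_1,\dots,I_{M_k}$ independently and uniformly from $\{1,\dots,p\}$. For each centre $I_u$, draw partners $J_{u1},\dots,J_{us}$ independently and uniformly from the other indices.

A plain average over these stars can have a large variance, because the nonzero elements of $Z^k$ may be concentrated on a few variables, as they are under $\Pi_1$. We correct this by a random weight. A *probe* of an index $i$ draws $s$ fresh indices $j\neq i$ independently and uniformly. It returns 1 if $Z^k_{ij}\ne0$ for at least one of them, and 0 otherwise. Let $H_{uv}$ and $H'_{uv}$ be separate probes of $I_u$ and $J_{uv}$, drawn afresh for every $(u,v)$. At a fine level, set

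$$
\hat Z^k=\frac1{M_ks}\sum_{u=1}^{M_k}\sum_{v=1}^s S^k_{I_uJ_{uv}}Z^k_{I_uJ_{uv}}(1-H_{uv})(1+H'_{uv}). \tag{6}
$$

The probes are carried out only when $S^k_{I_uJ_{uv}}Z^k_{I_uJ_{uv}}\ne0$. In effect, a pair involving one variable with many nonzero elements is ignored when that variable is the centre, and counted twice when it is the partner.

**Theorem 3** *There are constants $C,\delta_0>0$, depending only on $D$ and $\kappa$, such that the following holds for $\delta\le\delta_0$ under (4). For every prior in $\mathcal P$, each of $\hat\omega_{\rm na}$, $\hat\omega_{\rm td}$ and $\hat\omega_{\rm all}$ has mean absolute error at most $C\delta$. Their expected numbers of entries read are at most*

$$
C\delta^{-3}\ell,\qquad C\delta^{-3},\qquad C\delta^{-3}/\log\Lambda,
$$

*respectively. The same bounds hold for the expected number of operations, when arithmetic, comparison, reading an entry and drawing an index have unit cost.*

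The estimators do not require knowledge of $D$ or $\kappa$. They are designed to attain the optimal orders, and we have not tuned their constants for moderate sample sizes.

## 5 Appendix: Technical details

Throughout the proofs, $\delta$ is assumed to be sufficiently small, and $\ell=\log(1/\delta)$.

### 5.1 Proofs of the lower bounds

All constants in this subsection are absolute. Put $\eta=2\delta$ and, for $x>0$,

$$
\psi(x)=\eta(x-1)-\log\{1+\eta(x-1)\},\qquad G(x)=x-1-\log x .
$$

Both functions are convex and nonnegative.

**Lemma 1** *For all $x>0$,*

$$
\psi(x)\le\eta G(x),\qquad \psi(x)\le\eta^2(x-1)^2\wedge\eta|x-1|. \tag{7}
$$

*For $0<x\le2$ and $y>0$,*

$$
\psi(xy)\le16\eta^2G(x)+64\eta G(y). \tag{8}
$$

*Proof* Concavity gives $\log(1-\eta+\eta x)\ge\eta\log x$, which is the first inequality. Let $\chi(z)=z^2\wedge|z|$. For $z\ge-1/2$,

$$
z-\log(1+z)=\int_0^z \frac{u}{1+u}\,du\le\chi(z),
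$$

which gives the second.

The ratio $G(y)/(y-1)^2=\int_0^1(1-u)\{1+u(y-1)\}^{-2}du$ is decreasing in $y$. The ratio $G(y)/(y-1)$ is increasing for $y>1$, by convexity. Since $G(2)>1/4$, it follows that $\chi(y-1)\le4G(y)$ for all $y>0$.

The function $\chi$ increases with $|z|$ and satisfies $\chi(2z)\le4\chi(z)$ and $\chi(\eta z)\le\eta\chi(z)$. In particular, $\chi(z+z')\le4\chi(z)+4\chi(z')$. Writing $xy-1=(x-1)+x(y-1)$, we get for $x\le 2$

$$
\psi(xy)\le4\eta^2(x-1)^2+16\eta\chi(y-1)\le16\eta^2G(x)+64\eta G(y). \qquad\square
$$

We compare $\Pi_0$ with $\Pi_1$, and may assume that no entry is read twice. Let $\mathcal F$ be generated by the seed, the variables $W_t$, the set of strong columns, and all entries of those columns. These have the same joint law under the two priors.

Given $\mathcal F$, the remaining columns have $\lambda_i=0$ under $\Pi_0$. Under $\Pi_1$ their loadings are independent, equal to zero with probability $1-\eta$, and otherwise drawn from a fixed law $\nu$ on $(0,3\delta]$.

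Let $T_i$ be the set of rows read in column $i$, except that we put $T_i=\emptyset$ for a strong column. Let $N_i=|T_i|$, so that $\sum_iN_i\le N$. For $\lambda\in(0,3\delta]$ and an $\mathcal F$-measurable set $R$ of rows, define

$$
L_i^R=\exp\sum_{t\in T_i\cap R}\big(\lambda W_tX_{ti}-\lambda^2W_t^2/2\big),\qquad
V_i^R=\lambda^2\sum_{t\in T_i\cap R}W_t^2 .
$$

We omit $R$ when it contains all rows, and write $L_i(\lambda)$ when the dependence on $\lambda$ matters.

Under $P_0$, each newly read entry of a column that is not strong is standard normal and independent of $\mathcal F$ and the past. At most $np$ entries are read. Optional stopping therefore gives

$$
E_0(L_i^R\mid\mathcal F)=1,\qquad E_0\{G(L_i^R)\mid\mathcal F\}=\tfrac12E_0(V_i^R\mid\mathcal F). \tag{9}
$$

**Lemma 2** *Suppose that a procedure yields a test of $\Pi_0$ against $\Pi_1$ whose two error probabilities sum to at most $0.3$. Then, for every $\mathcal A\in\mathcal F$ with $P_0(\mathcal A)\ge0.8$,*

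$$
\int\sum_{i=1}^pE_0\{\psi(L_i(\lambda))\mathcal I(\mathcal A)\}\,\nu(d\lambda)\ge\tfrac12 .
$$

*Proof* Given $\mathcal F$ and the loadings, the likelihood ratio of the sequence of values read, relative to $P_0$, is $\prod_iL_i(\lambda_i)$. This is because the rule for choosing entries is the same under both laws. Integrating over the independent loadings gives

$$
\prod_i\{1+\eta(\tilde L_i-1)\},\qquad \tilde L_i=\int L_i(\lambda)\,\nu(d\lambda).
$$

By (9), $E_0(\tilde L_i\mid\mathcal F)=1$. So the conditional Kullback–Leibler divergence of $P_0$ from $P_1$ is

$$
\mathcal K=\sum_iE_0\{\psi(\tilde L_i)\mid\mathcal F\}\le\int\sum_iE_0\{\psi(L_i(\lambda))\mid\mathcal F\}\,\nu(d\lambda),
$$

where the inequality uses convexity of $\psi$. The total variation distance between the two joint laws is at least $0.7$. By the inequalities of Pinsker and Jensen, it is at most $0.2+[E_0\{\mathcal K\,\mathcal I(\mathcal A)\}/2]^{1/2}$. Hence $E_0\{\mathcal K\,\mathcal I(\mathcal A)\}\ge1/2$. $\square$

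*Proof of Theorem 2* Reject $\Pi_0$ when $\hat\omega<3/4-\delta/2$. By Markov's inequality, each error probability is at most $2\varepsilon/\delta=0.1$.

(i) For a nonadaptive procedure, $T_i$ is $\mathcal F$-measurable, and $E_0\{(L_i-1)^2\mid\mathcal F\}=e^{V_i}-1$. By (7) and (9),

$$
E_0\{\psi(L_i)\mid\mathcal F\}\le\eta^2(e^{V_i}-1)\wedge2\eta\le\frac{2\eta V_i}{\log(1/\eta)}. \tag{10}
$$

For the last step, use convexity of $e^v-1$ when $V_i\le\log(1/\eta)$, and use the bound $2\eta$ otherwise. Since $T_i$ is independent of the $W_t$, we have $E_0V_i\le9\delta^2E_0N_i$. Lemma 2, with $\mathcal A$ the whole space, gives $1/2\le C\delta^3E_0N/\ell$.

(ii) Let $\mathcal A$ be the event that $\sum_{t\le u}W_t^2\le10u$ for all $u\le n$. The running averages of the $W_t^2$ form a nonnegative reversed martingale with mean one, so Doob's inequality gives $P_0(\mathcal A)\ge0.9$. For a top-down procedure, $T_i=\{1,\dots,N_i\}$, and so $V_i\le90\delta^2N_i$ on $\mathcal A$. The first inequality in (7), together with (9) and Lemma 2, gives $1/2\le C\delta^3E_0N$.

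(iii) We may assume that $E_0N\le\delta^{-3}/10$, since otherwise there is nothing to prove. Modify the test so that it stops and rejects $\Pi_0$ whenever it would read more than $\delta^{-3}$ entries. This does not increase $N$, and the error probabilities now sum to at most $0.3$.

The modified test uses at most $\delta^{-3}$ rows. Whenever it requests a new row, supply instead the first unused row of $X$. Since the rows are iid given $\Sigma$, the joint law of $\Sigma$ and the values read is unchanged. We may therefore suppose that only the first $n_*=n\wedge\lfloor\delta^{-3}\rfloor$ rows are used.

Put

$$
\Lambda_*=(n\delta^2\wedge\delta^{-1})\vee\ell,\qquad w=\lceil3\ell\rceil,\qquad R=\{t\le n_*:W_t^2>16\log\Lambda_*\}.
$$

Note that $n_*\delta^2\le\Lambda_*$. Let $\mathcal A$ be the event that

$$
\max_{t\le n_*}W_t^2\le\delta^{-1}\qquad\text{and}\qquad 9\delta^2\sum_{t\in R}W_t^2\le w^{-2}.
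$$

The first condition fails with probability at most $2\delta^{-3}e^{-1/(2\delta)}$. For the second, we have

$$
E\{W_1^2\,\mathcal I(W_1^2>16\log\Lambda_*)\}\le\Lambda_*^{-4}E(W_1^2e^{W_1^2/4})\le C\Lambda_*^{-4}.
$$

By Markov's inequality, it fails with probability at most $Cw^2\Lambda_*^{-3}\le C/\ell$. Thus $P_0(\mathcal A)\ge0.8$.

Fix $i$ and $\lambda$, and write $x=L_i^R$ and $y=L_i^{R^c}$, so that $L_i=xy$. If $x\le2$ we use (8). If $x>2$, then $N_i\ge1$, and (7) gives $\psi(xy)\le\eta(xy+1)$. In both cases,

$$
\psi(L_i)\le16\eta^2G(x)+64\eta G(y)+\eta2^{-w}(x^{w+1}y+x^w)\,\mathcal I(N_i\ge1). \tag{11}
$$

On $\mathcal A$ we have

$$
V_i^R\le9\delta N_i,\qquad V_i^{R^c}\le144\,\delta^2N_i\log\Lambda_*,\qquad V_i^R\le w^{-2}.
$$

By (9) and the first two of these bounds, the first two terms of (11) have conditional expectation at most $C\delta^3\log\Lambda_*\,E_0(N_i\mid\mathcal F)$ on $\mathcal A$.

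For the third term, consider

$$
Q=x^{w+1}y\exp\{-w(w+1)V_i^R/2\}.
$$

As the entries are read, this quantity evolves as a martingale started at one, so $E_0(Q\mid\mathcal F)=1$. Also $Q=1$ when $N_i=0$. It follows that

$$
E_0\{Q\,\mathcal I(N_i\ge1)\mid\mathcal F\}=P_0(N_i\ge1\mid\mathcal F).
$$

Since $V_i^R\le w^{-2}$ on $\mathcal A$, we have $x^{w+1}y\le eQ$ there. The same argument applies to $x^w$, using $x^w\exp\{-w(w-1)V_i^R/2\}$. As $2^{-w}\le\delta^2$, the third term of (11) has conditional expectation at most $C\delta^3E_0(N_i\mid\mathcal F)$ on $\mathcal A$.

Summing over $i$ and applying Lemma 2 gives

$$
1/2\le C\delta^3\log\Lambda_*\,E_0N .
$$

Since $\delta=20\varepsilon$, this proves (iii). $\square$

*Proof of Proposition 1* Take $\delta=20\varepsilon$ and use the test above. It also separates $\Pi_0$ from $\Pi_2$, with each error probability at most $0.1$.

Under these two priors, given the seed, the values read are generated by a common mechanism from the types of at most $p'$ columns. The Kullback–Leibler divergence is therefore at most $-(p'/2)\log(1-4\delta^2)\le4p'\delta^2$. Pinsker's inequality gives $p'\ge\delta^{-2}/4$. This proves the first claim, and also the second when $n'>\delta^{-2}$.

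Suppose that $n'\le\delta^{-2}$, and compare $\Pi_0$ with $\Pi_1$. For each column read,

$$
E_0(e^{V_i}\mid\text{seed})\le(1-2\lambda^2)^{-n'/2}\le1+Cn'\delta^2 .
$$

The first inequality in (10) and Lemma 2 give $1/2\le Cp'n'\delta^4$. $\square$

### 5.2 Proofs of the upper bounds

Let $\mathcal B_k=\{\rho:h_k/2<|\rho|\le3h_k\}$, and let $d_k$ be the proportion of nonzero off-diagonal elements of $Z^k$.

**Lemma 3** *Inequality (3) holds for a sufficiently large absolute constant $A$. Under (4), for every prior in $\mathcal P$, every $k<K$ and $i\ne j$,*

$$
P(\rho_{ij}\in\mathcal B_k)\le5Dh_k,\qquad P(Z^k_{ij}\ne0,\ \rho_{ij}\notin\mathcal B_k)\le2\delta^4, \tag{12}
$$

$$
Ed_k\le Ch_k,\qquad Ed_k^2\le Ch_k^2,\qquad E|\bar Y^0-\omega|\le C\delta . \tag{13}
$$

*Proof* Condition on $\Sigma$ and rescale columns $i$ and $j$ to unit variance. Each of the three sample second moments is an average of $n(h)$ iid variables whose subexponential norm is bounded by an absolute constant. By Bernstein's inequality, all three lie within $h/8$ of their means with probability at least $1-6\exp\{-c\,n(h)h^2\}$. In that case $|r_{ij}[h]-\rho_{ij}|\le(h/4)/(3/4)\le h/2$. This proves (3) for large $A$.

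The first bound in (12) follows from Assumption 1. For the second, suppose that the exceptional event in (3) occurs for neither $h_k$ nor $h_{k+1}$. Then $Y^k_{ij}=Y^{k+1}_{ij}=1$ if $|\rho_{ij}|\le h_k/2$, and $Y^k_{ij}=Y^{k+1}_{ij}=0$ if $|\rho_{ij}|>3h_k$.

For a Borel set $\mathcal B$, let $\pi(\mathcal B)$ be the proportion of pairs with $\rho_{ij}\in\mathcal B$. A given pair meets at most a fraction $4/p$ of all pairs, and the covariance of two indicators is at most $1/4$. So Assumption 2 and (4) give

$$
{\rm Var}\,\pi(\mathcal B)\le(1+\kappa)/p\le C\delta^2 .
$$

By (12), $d_k\le\pi(\mathcal B_k)+e_k$, where $0\le e_k\le1$ and $Ee_k\le2\delta^4$. The first two bounds in (13) follow.

Finally, by (3), $Y^0_{ij}\neq\mathcal I(\rho_{ij}=0)$ has probability at most

$$
P(0<|\rho_{ij}|\le3\delta/2)+\delta^4\le C\delta .
$$

Together with $E|\pi(\{0\})-\omega|\le C\delta$, this proves the last bound. $\square$

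At fine levels we use repeatedly that

$$
h_k\le\delta\ell^4,\qquad m_k\le2\delta^{-1}\ell^6,\qquad 1\le\tau^2\le\ell .
$$

In particular, $\tau h_k\le1$ and $(\tau h_k)^{-2}\ge\delta^{-2}\ell^{-9}$. From now on, repeated readings of an entry are counted each time.

**Lemma 4** *For either choice of $\tau$ and the lists, every fine level $k$ and $i\ne j$,*

$$
P(Z^k_{ij}\ne0,\ S^k_{ij}=0)\le Ch_ke^{-k}. \tag{14}
$$

*Once the list is available, the expected number of readings in Steps 1–3 is at most $C(k+1)(\tau h_k)^{-2}$.*

*Proof* Condition on a matrix $\Sigma$ with $\rho_{ij}\in\mathcal B_k$. Since $3h_k\le\delta^{1/2}/2$, Step 1 stops the screen with probability at most $\delta^4$. We bound the probability that the stopping condition in Step 2 is met, without conditioning on the outcome of Step 1.

For the list $1,\dots,q$, the signs are independent with mean $(2/\pi)\arcsin\rho_{ij}$. This mean has the sign of $\rho_{ij}$ and absolute value at least $h_k/4$.

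For the list of extreme rows, put $x_t=X_{ti}/\sigma_{ii}^{1/2}$. The number of scanned rows with $|x_t|\ge\tau$ is binomial. By (4), $\Lambda\ge\ell$, so its mean is at least

$$
c\Lambda\delta^{-2}\tau^{-1}e^{-\tau^2/2}=c\,\delta^{-2}(\Lambda/\log\Lambda)^{1/2}\ge2q .
$$

By Chernoff's bound, every row on the list has $|x_t|\ge\tau$, except with probability $e^{-q/4}\le\delta^4$. Given column $i$, the signs are independent with means

$$
2\Phi\{\rho_{ij}|x_t|/(1-\rho_{ij}^2)^{1/2}\}-1,
$$

where $\Phi$ is the standard normal distribution function. Since $2\Phi(z)-1\ge z/2$ on $[0,1]$, these means have the sign of $\rho_{ij}$ and absolute value at least $\tau h_k/4$ whenever $|x_t|\ge\tau$.

In both cases, Hoeffding's inequality bounds the probability of stopping at stage $u$ by

$$
\exp\{-ub_k(\tau h_k/8)^2/2\}\le e^{-u}.
$$

Summing over $u>k$ gives $P(S^k_{ij}=0\mid\Sigma)\le2\delta^4+e^{-k}$. Now (14) follows from (12), since $e^{-k}\ge\delta$ at fine levels.

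We turn to the cost. Step 1 uses at most $C\ell/\delta\le(\tau h_k)^{-2}$ readings.

If $\rho_{ij}=0$, the signs are independent and fair for either list. By Hoeffding's inequality, the screen continues beyond stage $u$ with probability at most $2e^{-u}$. The expected cost of Step 2 is then at most $2(k+3)b_k$. Step 3 is reached with probability at most $2e^{-U}\le2\ell^{-2}$, and costs at most $C\ell h_k^{-2}$. Its expected cost is thus at most $Ch_k^{-2}/\ell\le C(\tau h_k)^{-2}$.

By (3) and Assumption 1, the probability that $\rho_{ij}\ne0$ and the screen passes Step 1 is at most $3D\delta^{1/2}+\delta^4$. Steps 2 and 3 never cost more than $C\delta^{-2}\ell$. This case therefore contributes at most $C\delta^{-3/2}\ell\le(\tau h_k)^{-2}$. $\square$

The next lemma concerns a fixed matrix, so no independence between sample correlations is needed.

**Lemma 5** *Let $Z$ be a fixed symmetric matrix with elements in $\{-1,0,1\}$, and let $d$ be its proportion of nonzero off-diagonal elements. Let $\tilde Z$ be the average (6) formed from $Z$, with $M$ stars of size $s$ and with every $S^k_{ij}$ replaced by one. Then*

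$$
|E\tilde Z-\bar Z|\le s^2d^2,\qquad {\rm Var}\,\tilde Z\le\frac{8d}{Ms}.
$$

*Proof* Let $f_i$ be the proportion of $j\ne i$ with $Z_{ij}\ne0$, so that the $f_i$ have average $d$. A probe of $i$ has mean $\theta_i=1-(1-f_i)^s\le sf_i$. By symmetry of $Z$,

$$
E\tilde Z=\frac{\sum_{i\ne j}Z_{ij}(1-\theta_i)(1+\theta_j)}{p(p-1)}
=\bar Z-\frac{\sum_{i\ne j}Z_{ij}\theta_i\theta_j}{p(p-1)} .
$$

The Cauchy–Schwarz inequality gives $\sum_{i\ne j}\theta_i\theta_j\le(1-1/p)(\sum_i\theta_i)^2$. So the last term has absolute value at most $(p^{-1}\sum_i\theta_i)^2\le s^2d^2$.

Given that the centre of a star is $i$, its $s$ summands are iid. Their second moment is at most $4f_i$, and their mean has absolute value at most $2f_i(1-f_i)^s$. Since $f(1-f)^{2s}\le1/s$ on $[0,1]$, the variance of the average over one star is at most

$$
\frac1p\sum_i\Big\{\frac{4f_i}s+4f_i^2(1-f_i)^{2s}\Big\}\le\frac{8d}s .
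$$

The $M$ stars are independent, and the result follows. $\square$

*Proof of Theorem 3* By (5) and (13), the error bounds follow once we show that

$$
\sum_{k<K}E|\hat Z^k-\bar Z^k|\le C\delta .
$$

*The nonadaptive estimator.* Given $X$, the average $\hat Z^k$ is unbiased for $\bar Z^k$ and has variance at most $d_k/m_k$. By (13),

$$
E|\hat Z^k-\bar Z^k|\le C(h_k/m_k)^{1/2}\le C\delta2^{-k/4}, \tag{15}
$$

which is summable. Level $k$ costs at most $Cm_k\ell h_k^{-2}\le C\delta^{-3}\ell2^{-k/2}$. The total cost is therefore at most $C\delta^{-3}\ell$. The levels that are not fine cost at most $C\delta^{-3}/\ell$ together, and this bound applies to all three estimators.

*The top-down estimator.* By (14), screening adds at most $Ch_ke^{-k}=C\delta(2/e)^k$ to (15), which is again summable. By Lemma 4, the expected cost of the fine levels is at most

$$
C\sum_km_k(k+1)(\tau h_k)^{-2}\le C\delta^{-3}\tau^{-2}\sum_{k\ge0}(k+1)2^{-k/2}\le C\delta^{-3}\tau^{-2}. \tag{16}
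$$

Here $\tau=1$, and only initial segments of columns are read.

*The unrestricted estimator.* At a fine level, $m_k\le M_ks\le2m_k$. Each $(I_u,J_{uv})$ is a uniform ordered pair independent of $(\Sigma,X)$, and the weights in (6) lie in $[0,2]$. Apply Lemma 5 conditionally on $X$, and then use (13) and (14). This gives

$$
E|\hat Z^k-\bar Z^k|\le Cs^2h_k^2+C(h_k/m_k)^{1/2}+Ch_ke^{-k}.
$$

The last two terms were bounded above. The first is at most $C\delta^{3/2}\ell^8\le\delta/\ell\le\delta2^{-k/4}$. The sum over levels is therefore at most $C\delta$.

The screens cost at most $C\delta^{-3}/\log\Lambda$ in expectation, by (16). At each fine level, preparing the lists takes at most

$$
M_k\Lambda\delta^{-2}\le C\delta^{-3/4}\ell^6\,\delta^{-17/8}=C\delta^{-23/8}\ell^6
$$

readings. The expected number of probes at that level is at most $2M_ks\,Ed_k\le C\ell^{10}$, and each costs at most $Cs\ell\delta^{-2}\le C\delta^{-9/4}\ell$. There are at most $C\log\ell$ fine levels. Lists and probes therefore cost less than $\delta^{-3}/\ell$ in total. Since $\log\Lambda\le\ell$, the stated bound follows.

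Apart from sorting, each estimator uses a bounded number of operations per reading. Sorting multiplies the cost of preparing the lists by at most $C\ell$, which leaves it below $\delta^{-3}/\ell$. $\square$

### 5.3 Proofs of the main results

*Proof of Theorem 1* Let $C_1\ge1$ be a constant for which the error bound in Theorem 3 holds. Apply that theorem with $\delta=\varepsilon/C_1$, and take $C_0=C_1(2A)^{1/2}$.

By (1), $p\ge\delta^{-2}$ and $n\ge2A\delta^{-2}\log n$. The second inequality implies $\ell\le\log n$, so $n\ge n(\delta)$ and (4) holds. It also implies that

$$
\Lambda_\varepsilon:=n\varepsilon^2\wedge\varepsilon^{-1}\ge\log(1/\varepsilon).
$$

We have $\Lambda\ge c\Lambda_\varepsilon^{1/8}$, and hence $\log\Lambda\ge(\log\Lambda_\varepsilon)/16$ when $\varepsilon_0$ is small. Theorem 3 now gives the three upper bounds. The priors $\Pi_0$ and $\Pi_1$ belong to $\mathcal P$, so Theorem 2 gives the three lower bounds. $\square$

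*Proof of Corollary 1* Part (a) follows by substitution, since $n\varepsilon^2=C_0^2\log n$.

For (b), let $B^{-2/5}\le\varepsilon\le B^{-1/4}$. When $B$ is large and $n\wedge p\ge B$, condition (1) holds, and

$$
\log(n\varepsilon^2\wedge\varepsilon^{-1})\asymp\log(1/\varepsilon)\asymp\log B .
$$

The three costs are nonincreasing in $\varepsilon$, so the claim follows by inverting the bounds of Theorem 1. $\square$
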